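# Local Training Accelerates Where Momentum Cannot: Square-Root Communication in $\ell_p$, Max-Norm and Spectral Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated minimization of convex functions that are smooth in a non-Euclidean norm, with no similarity assumed between the clients. Let $\kappa=LD^2/\varepsilon$, where $L$ is the smoothness constant, $D$ the diameter of the domain and $\varepsilon$ the accuracy. In Euclidean space, momentum and *local training (LT)* both lead to square-root communication complexity, and this is optimal. In the max-norm and the spectral norm momentum fails, and the best dimension-free bound we know of is the $O(\kappa)$ rounds of the Frank–Wolfe method.

We show that LT still accelerates. Building on ProxSkip-VR (Malinovsky, Yi and Richtárik, 2022), we give a deterministic method that uses $O(\beta\sqrt\kappa)$ rounds and $O(\kappa+\beta\sqrt\kappa)$ gradients per client. Here $\beta=O(\min\{p,\log d\})$ for all $\ell_p$ and Schatten-$p$ norms with $2\le p\le\infty$. We also prove that $\Omega(\sqrt\kappa)$ rounds are necessary. This determines the high-dimensional round complexity up to a constant for fixed $p<\infty$, and up to $\log d$ for $p=\infty$. For every $p>2$, LT therefore gains a polynomial factor over optimally accelerated methods without LT, under arbitrary heterogeneity.

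## 1 Introduction

In federated learning, many clients train one model while their data stay in place. Exchanges with the server are slow, so clients usually take several gradient steps between exchanges (McMahan et al., 2017). A basic task for the theory is to find out how many rounds this local training can save.

### 1.1 Formalism

Let $(E,\|\cdot\|)$ be a finite-dimensional real normed space with dual $(E^*,\|\cdot\|_*)$. We consider

$$\min_{x\in K} f(x),\qquad f(x):=\frac1M\sum_{i=1}^M f_i(x),\tag{1}$$

where $K\subset E$ is a known convex set and only client $i$ can evaluate $f_i$ and $\nabla f_i$. In one *round*, each client sends a message to the server and receives a reply. We count rounds and gradient evaluations. We write $\operatorname{avg}_i$ for $\frac1M\sum_i$.

Our main examples are $\ell_p^d$ and the space $S_p^d$ of $d\times d$ matrices with the Schatten-$p$ norm. For $p=\infty$ these give the max-norm and the spectral norm, which underlie sign-based and orthogonalized gradient methods.

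### 1.2 The open problem

In Euclidean space, LT can match the worst-case round complexity of Nesterov's method but cannot improve its order. Outside Euclidean space, Nesterov's rate may be unattainable even on a single machine. This leaves the following question.

> *How many rounds does (1) require in a norm where gradient acceleration is impossible? Can local training still give a square-root saving?*

We answer it for all $\ell_p$ and Schatten-$p$ norms with $p\ge2$.

## 2 Three Lines of Earlier Work

**Table 1.** Rounds needed for (1) in high dimension, with $\kappa=LD^2/\varepsilon$.

| Norm | Without LT | With LT (Theorem 4) | Lower bound with LT (Theorem 7) |
|---|---|---|---|
| $\ell_2$ | $\Theta(\sqrt\kappa)$ | $O(\sqrt\kappa)$ | $\Omega(\sqrt\kappa)$ |
| $\ell_p$, $S_p$, $2<p<\infty$ | $\Theta_p(\kappa^{p/(p+2)})$ | $O(p\sqrt\kappa)$ | $\Omega(\sqrt\kappa)$ |
| max-norm, spectral norm | $O(\kappa)$ and $\Omega(\kappa/\log d)$ | $O(\sqrt\kappa\log d)$ | $\Omega(\sqrt\kappa)$ |

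### 2.1 Local training in Euclidean space

ProxSkip (Mishchenko et al., 2022) showed that shifted local gradient steps reduce the number of rounds to about the square root of the number of iterations. ProxSkip-VR (Malinovsky et al., 2022) combined this with control vectors for variance reduction, and studied the total cost of training. Zhang et al. (2023) extended the analysis to variational inequalities. All three proofs rely on the inner product.

For minimization, these rates match the lower bounds of Arjevani and Shamir (2015), which momentum also attains. Proven advantages over accelerated minibatch methods have accordingly required some similarity between clients (Woodworth et al., 2020). See Patel et al. (2026) for recent results under bounded second-order heterogeneity.

### 2.2 Gradient methods in other norms

In $\ell_p$ with $2\le p<\infty$, the optimal gradient method takes $O_p(\kappa^{p/(p+2)})$ steps (Nemirovski and Nesterov, 1985; d'Aspremont et al., 2018). The method of Frank and Wolfe (1956) takes $O(\kappa)$ steps in any norm. Guzmán and Nemirovski (2015) proved the lower bounds in the second column of Table 1, and Diakonikolas and Guzmán (2020) gave extensions to randomized parallel methods.

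Passing to the Euclidean norm restores $\sqrt\kappa$ at the price of a factor $d^{1/2-1/p}$. Federated mirror descent and dual averaging (Yuan et al., 2021) need a strongly convex regularizer, which for $p>2$ also costs a power of $d$. We know of no earlier method for (1) that improves the exponents in the second column without a polynomial dependence on $d$.

### 2.3 Coupled potentials

Sherman (2017) overcame the max-norm barrier for regression with an explicit matrix, using an *area-convex* regularizer that couples primal and dual variables. See also Jambulapati and Tian (2023). Our potential is a relative of his, although our objectives are black boxes.

The potentials themselves come from martingale theory and harmonic analysis (Burkholder, 1981; Nazarov and Treil, 1996). Foster et al. (2017) used Burkholder functions in online learning. Our way of combining two separately computed responses is related to projective splitting (Eckstein and Svaiter, 2008). Inner Frank–Wolfe loops are used for a different purpose by Lan and Zhou (2016).

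## 3 NormSkip: Local Training in General Norms

The analysis of ProxSkip-VR uses the Lyapunov function

$$\|x_t-x_\star\|^2+\frac{\gamma^2}{\pi^2}\|h_t-h_\star\|^2+\text{const}\cdot\sigma_t,$$

where $\gamma$ is the stepsize, $\pi$ the communication probability, $h_t$ a gradient shift, and $\sigma_t$ the squared gradient error at a control vector. We take two ideas from it.

1. Local steps follow *shifted* gradients, and one potential measures the model and the shift together. The relative weight of its two parts sets the number of rounds.
2. The control vector makes $\sigma_t$ shrink as the objective improves. We apply this to the gradient error across clients, which lets us increase the weight of the shift over time.

A sum of squared norms will not serve as our potential, because it lacks the necessary strong convexity when $p>2$. Our main observation is that strong convexity is unnecessary. The curvature of the potential only has to dominate that of the pairing $\langle h,x\rangle$.

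### 3.1 Standard assumptions

Let $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Assumption 1 (Convexity and $L$-smoothness).** For all $i$ and $x,y\in E$, we have $0\le D_{f_i}(x,y)\le\frac L2\|x-y\|^2$.

**Assumption 2.** The set $K$ is nonempty, compact and convex, with diameter at most $D$.

Fix a solution $x_\star$ of (1), and put $f_\star:=f(x_\star)$.

### 3.2 Modelling the geometry

Write $c(x,h):=\langle h,x\rangle$. A function is *superlinear* if its ratio to the norm tends to $+\infty$ at infinity.

**Assumption 3.** There are $\beta\ge1$ and a superlinear function $B:E\times E^*\to[0,\infty)$ such that

- (a) $B+c$ and $B-c$ are convex;
- (b) $B(x,h)\le\beta(1+\|h\|_*^2)$ whenever $\|x\|\le1$.

This is an assumption on the norm alone. By (a), $B$ is convex.

For $\rho>0$, the rescaled function $B_\rho(x,h):=\rho D\,B(x/D,h/\rho)$ also satisfies (a). Its conjugate is

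$$W(\theta):=\sup_{x,h}\{\langle u,x\rangle+\langle h,v\rangle-B_\rho(x,h)\},\qquad\theta=(u,v)\in E^*\times E.$$

The function $W$ is finite, convex and superlinear, and $W(0)\le0$.

### 3.3 The method

Each client runs a Frank–Wolfe sequence on its shifted loss. The usual linear minimization is replaced by (2), which depends on a state $\theta_i$ that changes only at communication times. This state accumulates the disagreement between the client and the server.

> **Algorithm 1: one epoch of NormSkip**
>
> **Input:** a control vector $y\in K$ and a bound $\Delta\ge f(y)-f_\star$, with $\Delta>0$.
>
> **Parameters:** $\kappa_\Delta=LD^2/\Delta$, $\;m=\lceil5\beta\sqrt{\kappa_\Delta}\rceil$, $\;H=\lceil2\kappa_\Delta/m\rceil$, $\;\rho=\sqrt{2L\Delta}$. Let $C=K-y$ and $S(\alpha)=\max_{x\in C}\langle\alpha,x\rangle$.
>
> **Initialization:** Client $i$ sends its shift $h_i=\nabla f_i(y)$, and the server forms $\bar h=\operatorname{avg}_ih_i$. Set $x_i=0$, $\theta_i=0$ and $n_i=mH$.
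>
> **For** $t=1,\dots,15m$:
>
> 1. Client $i$ and the server select the same $(\xi_i,\zeta_i)\in\partial W(\theta_i)\subset E\times E^*$, by a fixed rule.
>
> 2. *Local training.* Client $i$ repeats the following $H$ times. It computes $g=\nabla f_i(y+x_i)-h_i$ and
> $$(a,\alpha)\in\arg\min_{a\in C,\ \alpha\in E^*}\ W\big(\theta_i-(\alpha-\zeta_i,\ a-\xi_i)\big)+\langle g,a\rangle+S(\alpha-g).\tag{2}$$
> It then sets $x_i\leftarrow x_i+\frac{a-x_i}{n_i+1}$ and $n_i\leftarrow n_i+1$.
>
> 3. Client $i$ sends the mean $(a_i,\alpha_i)$ of these $H$ pairs.
>
> 4. The server computes
> $$(b_t,\lambda)\in\arg\min_{b\in C,\ \lambda\in(E^*)^M}\ \operatorname{avg}_iW\big(\theta_i+(\lambda_i-\zeta_i,\ b-\xi_i)\big)+\langle\bar h,b\rangle+S(-\bar h-\operatorname{avg}_i\lambda_i)\tag{3}$$
> and replies with $\theta_i\leftarrow\theta_i-\frac12(\alpha_i-\lambda_i,\ a_i-b_t)$.
>
> **Output:** $y^+=y+\frac1{16m}\sum_tb_t$, sent with the last reply.

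Problems (2) and (3) are convex, attain their minima, and require no access to the functions $f_i$. All gradients are evaluated in $K$, and each message contains at most three vectors.

The full method starts with one round that computes $y_0\in\arg\min_{x\in K}\langle\nabla f(x_{\rm init}),x\rangle$, for an arbitrary $x_{\rm init}\in K$. For $j=0,1,\dots$, let $\Delta_j=LD^2/2^{j+1}$. If $\Delta_j\le\varepsilon$, the method returns $y_j$. Otherwise it runs Algorithm 1 on $(y_j,\Delta_j)$ to obtain $y_{j+1}$.

### 3.4 Main result

**Theorem 4.** *Let Assumptions 1–3 hold, let $0<\varepsilon\le LD^2$, and put $\kappa=LD^2/\varepsilon$. NormSkip returns $y\in K$ with $f(y)-f_\star\le\varepsilon$, using*

$$\#\text{rounds}\le300\beta\sqrt\kappa,\qquad\#\text{gradients per client}\le60\kappa+300\beta\sqrt\kappa.$$

Neither bound depends on $M$ or on the heterogeneity of the clients. For $\kappa\ge\beta^2$, the gradient count has the same order as that of Frank–Wolfe.

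### 3.5 Two examples of potentials

For $p\in[2,\infty]$, let $q=p/(p-1)$ be the conjugate exponent and let $p_d:=\min\{p,\max\{2,\ln d\}\}$.

The first example is the Bellman function of Nazarov and Treil (1996), in the form used by Dragičević and Volberg (2011). For $p<\infty$, put $\eta=q(q-1)/8$ and

$$Q(s,t):=|s|^p+|t|^q+\eta\begin{cases}s^2|t|^{2-q},&|s|^p\le|t|^q,\\ \frac2p|s|^p+(\frac2q-1)|t|^q,&|s|^p\ge|t|^q.\end{cases}$$

**Theorem 5 ($\ell_p$ norms).** *For $2\le p<\infty$, the function $B(x,h)=\eta^{-1}\sum_{j=1}^dQ(x_j,h_j)$ satisfies Assumption 3 in $\ell_p^d$ with $\beta=16p$. For every $p\in[2,\infty]$, a rescaling of such a function gives $\beta\le48p_d$.*

The second example is general. For $p\in[2,\infty)$, the *UMD constant* $U_p(E)$ is the smallest $U$ such that

$$\Big\|\sum_{k=0}^n\epsilon_k\,dX_k\Big\|_{L^p}\le U\|X_n\|_{L^p}$$

for all finitely valued martingales $(X_k)$ in $E$ and all deterministic signs $\epsilon_k$. Here $dX_0=X_0$ and $dX_k=X_k-X_{k-1}$. Randrianantoanina (2002) proved that $U_p(S_p^d)\le C_0\,p$ for $p\ge2$, with an absolute constant $C_0$.

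**Theorem 6 (UMD norms).** *For every $E$ and every $p\in[2,\infty)$, Assumption 3 holds with $\beta=2U_p(E)$. In $S_p^d$, it holds with $\beta\le6C_0p_d$ for all $p\in[2,\infty]$.*

## 4 Optimality and Total Cost

In this section $E$ is $\ell_p^d$ or $S_p^d$ with $p\in[2,\infty]$, the set $K$ is the unit ball, and $M=2$.

Lower bounds for $\ell_p^d$ transfer to $S_p^d$ through the functions $X\mapsto f_i(\operatorname{diag}X)$. Indeed, $\operatorname{diag}$ maps the Schatten unit ball onto the $\ell_p$ unit ball, so smoothness and optimal values are preserved and the oracles can be simulated.

### 4.1 Methods with local training

**Theorem 7.** *Consider a randomized method with $R\ge1$ rounds and messages of any size. Before each round, each client makes at most $N\ge1$ adaptive value and gradient queries at points of $K$. After round $R$, the server outputs $\hat x\in K$. Let $k=R+1$ and $d\ge144k^3\ln(20Nk^2)$. Then there are $f_1,f_2$ satisfying Assumption 1 such that, with probability at least $1/2$,*

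$$f(\hat x)-f_\star\ge\frac{L}{128(R+1)^2}.$$

The proof adapts the Euclidean chain constructions of Arjevani and Shamir (2015) and Woodworth and Srebro (2016). NormSkip belongs to this model, so its round complexity is optimal up to a factor $O(p_d)$.

### 4.2 Methods without local training

Guzmán and Nemirovski (2015) proved the following for $d\ge T$. Every deterministic method making $T$ value and gradient queries has worst-case error $\Omega\big(L/(p_dT^{1+2/p})\big)$ on $L$-smooth convex functions over the $\ell_p^d$ unit ball.

Take $f_1=f_2$. A deterministic method that makes one query per client per round then needs $\Omega\big((\kappa/p_d)^{p/(p+2)}\big)$ rounds in high dimension. The exponent exceeds $1/2$ for every $p>2$. For $p=\infty$, the comparison is

$$\Omega(\kappa/\log d)\ \text{ rounds without LT},\qquad O(\sqrt\kappa\log d)\ \text{ rounds with LT}.$$

### 4.3 Total cost

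Following Malinovsky et al. (2022), charge $1$ for a round and $\delta$ for a local step. Let $p=\infty$ and $\kappa\ge\log^2d$. Then

$$\text{Cost(NormSkip)}=O(\sqrt\kappa\log d+\delta\kappa).$$

In high dimension, the two lower bounds above give $\Omega(\sqrt\kappa+\delta\kappa/\log d)$ for deterministic methods. NormSkip is thus within $O(\log d)$ of the optimal total cost for all $\delta$ at once.

## 5 Limitations

We count rounds and exact gradients, and treat messages as real vectors and (2)–(3) as solved exactly. For $\ell_p$ norms the potential is explicit and separable over coordinates. For Schatten norms it is defined by an infimum over martingales, and we do not give an efficient way to evaluate it. We also leave open whether the factor $\log d$ is necessary at $p=\infty$, and whether square-root communication is possible in every norm.

## References

- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
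- D. L. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Ann. Probab.*, 1981.
- A. d'Aspremont, C. Guzmán, M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.
- J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.
- O. Dragičević, A. Volberg. Bilinear embedding for real elliptic differential operators in divergence form with potentials. *J. Funct. Anal.*, 2011.
- J. Eckstein, B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program.*, 2008.
- D. Foster, A. Rakhlin, K. Sridharan. ZigZag: A new approach to adaptive online learning. COLT, 2017.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
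- A. Jambulapati, K. Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. NeurIPS, 2023.
- G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
- G. Malinovsky, K. Yi, P. Richtárik. Variance reduced ProxSkip: Algorithm, theory and application to federated learning. arXiv:2207.04338, 2022.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
- F. Nazarov, S. Treil. The hunt for a Bellman function. *Algebra i Analiz*, 1996.
- A. Nemirovski, Yu. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.
- K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
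- N. Randrianantoanina. Non-commutative martingale transforms. *J. Funct. Anal.*, 2002.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
- B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS, 2020.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- H. Yuan, M. Zaheer, S. Reddi. Federated composite optimization. ICML, 2021.
- S. Zhang, S. Choudhury, S. Stich, N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: Unified analysis and local updates. arXiv:2306.05100, 2023.

# Appendix

## A Basic Facts

### A.1 Smooth nonnegative functions

Let $F\ge0$ be $L$-smooth on $E$. Minimizing its quadratic upper bound at $x$ gives $\|\nabla F(x)\|_*^2\le2LF(x)$. Young's inequality then gives $F(x')\le2F(x)+L\|x'-x\|^2$. For $F=D_{f_i}(\cdot,x_\star)$, these bounds read

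$$\|\nabla f_i(x)-\nabla f_i(x_\star)\|_*^2\le2LD_{f_i}(x,x_\star),\tag{4}$$

$$D_{f_i}(x',x_\star)\le2D_{f_i}(x,x_\star)+L\|x'-x\|^2.\tag{5}$$

### A.2 Optimality condition

For every $x\in K$,

$$f(x)-f_\star=\operatorname{avg}_iD_{f_i}(x,x_\star)+\langle\nabla f(x_\star),x-x_\star\rangle,\qquad\langle\nabla f(x_\star),x-x_\star\rangle\ge0.\tag{6}$$

### A.3 Curvature of the potential

Let $\theta\in\partial B_\rho(z)$ and $s\in\{-1,1\}$. The directional derivative of $B_\rho$ at $z$ along $z'-z$ is at least $\langle\theta,z'-z\rangle$. Since $B_\rho+sc$ is convex and $c$ is a quadratic form,

$$B_\rho(z')-B_\rho(z)-\langle\theta,z'-z\rangle+s\,c(z'-z)\ge0.\tag{7}$$

## B Analysis of NormSkip

### B.1 Main lemma

The following lemma plays the role that firm nonexpansiveness plays in the analysis of ProxSkip.

**Lemma 1.** *Let $\psi$ be proper, closed and convex on $E$. Let $z=(\xi,\zeta)\in\partial W(\theta)$ and $s\in\{-1,1\}$. Then there are $a\in E$ and $\alpha\in E^*$ with*

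$$W\big(\theta-s(\alpha-\zeta,\ a-\xi)\big)+\psi(a)+\psi^*(s\alpha)\le W(\theta)+s\langle\zeta,\xi\rangle.\tag{8}$$

*Proof.* Put $\Phi(x,h)=\psi(x)+\psi^*(sh)$. The Fenchel–Young inequality gives $\Phi\ge sc$. Since $B_\rho$ is superlinear, the function

$$\Phi+B_\rho-\langle\theta+s(\zeta,\xi),\cdot\rangle$$

has a minimizer $z'=(x',h')$. Since $B_\rho$ is finite, the subdifferential sum rule applies. It yields $\alpha$ and $a$ with $s\alpha\in\partial\psi(x')$, $a\in\partial\psi^*(sh')$ and

$$\theta':=\theta+s(\zeta,\xi)-s(\alpha,a)\in\partial B_\rho(z').$$

The corresponding Fenchel equalities are

$$W(\theta')=\langle\theta',z'\rangle-B_\rho(z'),\qquad\psi^*(s\alpha)=s\langle\alpha,x'\rangle-\psi(x'),\qquad\psi(a)=s\langle h',a\rangle-\psi^*(sh').$$

Adding them shows that the left side of (8) equals

$$\langle\theta,z'\rangle-B_\rho(z')+s\langle\zeta,x'\rangle+s\langle h',\xi\rangle-\Phi(z').$$

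By $\Phi\ge sc$, this is at most

$$\langle\theta,z'\rangle-B_\rho(z')-s\,c(z'-z)+s\langle\zeta,\xi\rangle.$$

As $\theta\in\partial B_\rho(z)$, inequality (7) bounds the first three terms by $\langle\theta,z\rangle-B_\rho(z)=W(\theta)$. ∎

The proof uses only that $B_\rho$ is finite and superlinear and that $B_\rho\pm c$ are convex. It therefore also applies on $E^M$, with the averaged pairing and the potential $\operatorname{avg}_iB_\rho(z_i)$. The conjugate of that potential is $\operatorname{avg}_iW(\theta_i)$.

### B.2 One epoch halves the error

**Lemma 2.** *Algorithm 1 returns $y^+\in K$ with $f(y^+)-f_\star\le\Delta/2$.*

*Proof.* Write $\theta_i=(u_i,v_i)$, and define

$$e:=x_\star-y\in C,\qquad\phi_i(x):=D_{f_i}(y+x,y),\qquad w_i:=\nabla\phi_i(e)=\nabla f_i(x_\star)-h_i.$$

Put $A=16m$ and $\bar b=\frac1A\sum_tb_t$. Since $C$ is convex and contains $0$, we have $\bar b\in C$, and so $y^+=y+\bar b\in K$.

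**STEP 1 (The control vector).** By (4) and (6),

$$\sigma:=\operatorname{avg}_i\|w_i\|_*^2\le2L(f(y)-f_\star)\le\rho^2.\tag{9}$$

**STEP 2 (One round).** Apply Lemma 1 with $s=1$ and with $\psi=\langle g,\cdot\rangle$ on $C$ and $+\infty$ elsewhere. The left side of (8) is then the objective in (2), so its minimizer satisfies (8). Since $S(\alpha-g)\ge\langle\alpha-g,e\rangle$, every local step satisfies

$$W\big(\theta_i-(\alpha-\zeta_i,a-\xi_i)\big)+\langle\alpha,e\rangle+\langle g,a-e\rangle\le W(\theta_i)+\langle\zeta_i,\xi_i\rangle.$$

Let $G_{it}$ be the mean of $\langle g,a-e\rangle$ over the $H$ steps of client $i$ in round $t$. The state is fixed during these steps, so Jensen's inequality gives

$$W\big(\theta_i-(\alpha_i-\zeta_i,a_i-\xi_i)\big)+\langle\alpha_i,e\rangle+G_{it}\le W(\theta_i)+\langle\zeta_i,\xi_i\rangle.\tag{10}$$

Next apply Lemma 1 on $E^M$ with $s=-1$. Take $\psi(b,\dots,b)=\langle\bar h,b\rangle$ for $b\in C$, and $\psi=+\infty$ at all other points. The left side of (8) is now the objective in (3). Bounding $S$ from below at $e$ gives

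$$\operatorname{avg}_i\Big[W\big(\theta_i+(\lambda_i-\zeta_i,b_t-\xi_i)\big)-\langle\lambda_i,e\rangle\Big]+\langle\bar h,b_t-e\rangle\le\operatorname{avg}_i\big[W(\theta_i)-\langle\zeta_i,\xi_i\rangle\big].\tag{11}$$

The new state $\theta_i^+$ is the midpoint of the arguments of $W$ on the left of (10) and (11). Also, $\alpha_i-\lambda_i=-2(u_i^+-u_i)$. Average (10) over $i$ and add (11). The terms $\langle\zeta_i,\xi_i\rangle$ cancel, and convexity of $W$ yields

$$\Psi_t+\operatorname{avg}_iG_{it}+\langle\bar h,b_t-e\rangle\le\Psi_{t-1},\tag{12}$$

where $\Psi_t$ is the value of $2\operatorname{avg}_i[W(\theta_i)-\langle u_i,e\rangle]$ after round $t$. Note that $\Psi_0=2W(0)\le0$.

**STEP 3 (Local progress).** A local step has the form $x^+=x+\frac{a-x}{n+1}$, with $g=\nabla\phi_i(x)$ and $a,x\in C$. Smoothness and then convexity give

$$\begin{aligned}(n+1)\phi_i(x^+)&\le(n+1)\phi_i(x)+\langle g,a-x\rangle+\frac{LD^2}{2(n+1)}\\&\le n\phi_i(x)+\phi_i(e)+\langle g,a-e\rangle+\frac{LD^2}{2(n+1)}.\end{aligned}$$

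From now on, $x_i$ and $\theta_i$ denote the values at the end of the epoch. Sum over $n=mH,\dots,AH-1$, use $\phi_i(0)=0$, and divide by $H$:

$$A\phi_i(x_i)-15m\,\phi_i(e)\le\sum_tG_{it}+\frac{LD^2\ln16}{2H}.$$

Combine this with the sum of (12) over $t$. Since $\operatorname{avg}_i\phi_i(e)+\langle\bar h,e\rangle=f_\star-f(y)\ge-\Delta$, we obtain

$$\Psi_{15m}+A\Big(\operatorname{avg}_i[\phi_i(x_i)-\phi_i(e)]+\langle\bar h,\bar b-e\rangle\Big)\le m\Delta+\frac{LD^2\ln16}{2H}.\tag{13}$$

**STEP 4 (The state controls client drift).** The final iterate $x_i$ is $1/A$ times the sum of the uploaded means $a_i$. The state update therefore gives

$$v_i=-\frac A2(x_i-\bar b).$$

Define

$$\mathcal E:=\operatorname{avg}_iD_{f_i}(y+x_i,x_\star)+\langle\nabla f(x_\star),y^+-x_\star\rangle,\qquad\mathcal V:=\operatorname{avg}_i\|x_i-\bar b\|^2.$$

We have $\phi_i(x_i)-\phi_i(e)=D_{f_i}(y+x_i,x_\star)+\langle w_i,x_i-e\rangle$ and $\bar h+\operatorname{avg}_iw_i=\nabla f(x_\star)$. Hence the left side of (13) equals

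$$A\mathcal E+2\operatorname{avg}_i\big[W(\theta_i)-\langle u_i,e\rangle-\langle w_i,v_i\rangle\big].$$

Test the supremum defining $W$ at the points $(e,w_i+w)$ with $w\in E^*$. Since $\|e\|\le D$, Assumption 3(b) gives

$$\begin{aligned}W(\theta_i)-\langle u_i,e\rangle-\langle w_i,v_i\rangle&\ge\sup_w\Big\{\langle w,v_i\rangle-\beta\rho D-\frac{2\beta D}\rho\big(\|w_i\|_*^2+\|w\|_*^2\big)\Big\}\\&=\frac{\rho\|v_i\|^2}{8\beta D}-\beta\rho D-\frac{2\beta D}\rho\|w_i\|_*^2.\end{aligned}$$

Insert this and (9) into (13), and divide by $A$:

$$\mathcal E+\frac{\rho A}{16\beta D}\mathcal V\le\frac\Delta{16}+\frac{6\beta\rho D}A+\frac{LD^2\ln16}{2HA}.\tag{14}$$

**STEP 5 (Substituting the parameters).** We have $A\ge80\beta\sqrt{\kappa_\Delta}$, $HA\ge32\kappa_\Delta$ and $\rho D=\Delta\sqrt{2\kappa_\Delta}$. The coefficient of $\mathcal V$ in (14) is thus at least $5\sqrt2L\ge L/2$. The right side is at most

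$$\Big(\frac1{16}+\frac{6\sqrt2}{80}+\frac{\ln16}{64}\Big)\Delta\le\frac\Delta4.$$

By (5) and (6), $f(y^+)-f_\star\le2\mathcal E+L\mathcal V\le\Delta/2$. ∎

### B.3 Proof of Theorem 4

Smoothness, the choice of $y_0$ and convexity give

$$f(y_0)\le f(x_{\rm init})+\langle\nabla f(x_{\rm init}),x_\star-x_{\rm init}\rangle+\frac{LD^2}2\le f_\star+\Delta_0.$$

By Lemma 2 and induction, $f(y_j)-f_\star\le\Delta_j$, which proves the accuracy claim.

Let $\kappa_j=LD^2/\Delta_j=2^{j+1}$. Epoch $j$ uses

$$15m+1\le75\beta\sqrt{\kappa_j}+16\le87\beta\sqrt{\kappa_j}$$

rounds, and $15mH+1\le30\kappa_j+15m+1$ gradients per client. It is executed only if $\kappa_j<\kappa$. Over the executed epochs, $\sum_j\kappa_j\le2\kappa$ and $\sum_j\sqrt{\kappa_j}\le(2+\sqrt2)\sqrt\kappa$. The initialization adds one round and one gradient, and $87(2+\sqrt2)+1<300$. ∎

## C Examples of Potentials

### C.1 Proof of Theorem 5

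**STEP 1 (Curvature).** Let $p<\infty$. The two formulas for $Q$ have equal values and first derivatives where $|s|^p=|t|^q$, and $Q$ is $C^1$. By symmetry, it suffices to compute the second differential for $s,t>0$. Put $\tau=t^{2-q}$, and recall that $q(q-1)=8\eta\le2$.

If $s^p>t^q$, then $s^{p-2}\ge\tau$, and so

$$d^2Q\ge2\tau\,ds^2+8\eta\tau^{-1}dt^2.$$

If $s^p<t^q$, then $st^{1-q}\le1$, and so

$$\begin{aligned}\eta^{-1}d^2Q&\ge8\tau^{-1}dt^2+2\tau\,ds^2+4(2-q)st^{1-q}\,ds\,dt-(2-q)(q-1)s^2t^{-q}dt^2\\&\ge2\tau\,ds^2-4|ds\,dt|+7\tau^{-1}dt^2\\&\ge\tau\,ds^2+3\tau^{-1}dt^2.\end{aligned}$$

In both cases $\eta^{-1}d^2Q\ge2|ds\,dt|$.

Consider a line that meets the axes and the curves $|s|^p=|t|^q$ in finitely many points. Along it, $Q/\eta\pm st$ has a continuous and piecewise nondecreasing derivative, so it is convex. Such lines are dense among all lines, so $Q/\eta\pm st$ is convex on $\mathbb R^2$. Summing over coordinates proves (a).

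**STEP 2 (Size).** Young's inequality gives

$$|s|^p+|t|^q\le Q(s,t)\le(1+\eta)(|s|^p+|t|^q).$$

Thus $B$ is nonnegative and superlinear. Since $1+1/\eta\le8p$ and $q\le2$, for $\|x\|_p\le1$ we have

$$B(x,h)\le8p(1+\|h\|_q^q)\le16p(1+\|h\|_q^2).$$

**STEP 3 (Large $p$).** Let $p>p_d$. Then $\|x\|_p\le\|x\|_{p_d}\le3\|x\|_p$. In particular, the dual of the $p_d$-norm is at most the dual of the $p$-norm. If $B$ works for the $p_d$-norm with constant $\beta$, then $3B(x/3,h)$ works for the $p$-norm with constant $3\beta$. ∎

### C.2 Proof of Theorem 6

We use Burkholder's extremal construction. Let $U=U_p(E)$ and $J(x,h)=\|x\|^p/p+\|h\|_*^q/q$. Define

$$B(z):=\inf\ \mathbb E\Big[2UJ(Z_n)-\sum_{k=1}^n(-1)^kc(dZ_k)\Big].$$

The infimum is over $n\ge0$ and all finitely valued martingales $Z_k=(X_k,Y_k)$ in $E\times E^*$ with $Z_0=z$.

**STEP 1 (Size).** Taking $n=0$ gives $B\le2UJ$. For $\|x\|\le1$ we have $J(x,h)\le\max\{1,\|h\|_*^2\}$, which proves (b) with $\beta=2U$.

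Let $T=\sum_{k=1}^n(-1)^kdX_k$. It is the average of two sign transforms of $X$ that differ only in $\epsilon_0$, so $\|T\|_{L^p}\le U\|X_n\|_{L^p}$. Orthogonality of martingale differences, followed by the inequalities of Hölder and Young, gives

$$\mathbb E\sum_{k=1}^n(-1)^kc(dZ_k)=\mathbb E\langle Y_n,T\rangle\le U\|Y_n\|_{L^q}\|X_n\|_{L^p}\le U\,\mathbb EJ(Z_n).$$

By Jensen's inequality, $B\ge UJ$. Hence $B$ is finite, nonnegative and superlinear.

**STEP 2 (Curvature).** Let $z=\omega z_1+(1-\omega)z_2$ with $\omega\in[0,1]$, and fix a sign $s$. Choose nearly optimal martingales for $B(z_1)$ and $B(z_2)$, and pad them to equal length with zero increments.

Build a martingale from $z$ as follows. At the time $k\in\{1,2\}$ with $(-1)^k=s$, jump to $z_1$ or $z_2$ with probabilities $\omega$ and $1-\omega$. Stay still at the other of these two times. From time $2$ on, follow the chosen martingale for the point reached. The delay of two steps preserves all signs.

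The expectation of $c$ at the jump increment is $\omega c(z_1)+(1-\omega)c(z_2)-c(z)$. Therefore

$$B(z)\le\omega B(z_1)+(1-\omega)B(z_2)-s\big[\omega c(z_1)+(1-\omega)c(z_2)-c(z)\big].$$

This says that $B-sc$ is convex, which proves (a).

**STEP 3 (Schatten norms).** Apply the result to $S_{p_d}^d$, for which $U_{p_d}\le C_0p_d$. If $p>p_d$, use Step 3 of Appendix C.1, whose norm comparison also holds for singular values. ∎

## D Proof of Theorem 7

It suffices to treat $\ell_p^d$. We may assume that each client makes exactly $N$ queries before each round. The queries before round $r$ form *phase $r$*.

**STEP 1 (The instance).** Let $V_1,\dots,V_k$ be independent and uniform on $\{-1,1\}^d$. For independent uniform signs $\epsilon_j$, put

$$\mu:=\frac1k\,\mathbb E|\epsilon_1+\dots+\epsilon_k|,\qquad\tau:=\frac\mu{6k}.$$

Khintchine's inequality gives $1/\sqrt{2k}\le\mu\le1$. Define

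$$\ell_0(x):=\mu,\qquad\ell_j(x):=d^{1/p-1}\langle V_j,x\rangle,\qquad\chi_j(x):=\tfrac12\big(|\ell_{j-1}(x)-\ell_j(x)|-2\tau\big)_+^2$$

for $1\le j\le k$, and let

$$f_1=\frac L4\sum_{j\text{ odd}}\chi_j,\qquad f_2=\frac L4\sum_{j\text{ even}}\chi_j.$$

Since $\|x\|_2\le d^{1/2-1/p}\|x\|_p$, Hoeffding's inequality shows that every $x\in K$ independent of $V_j$ satisfies

$$\Pr(|\ell_j(x)|\ge\tau)\le\nu:=2e^{-d\tau^2/2}\le2e^{-d/(144k^3)}.\tag{15}$$

**STEP 2 (Smoothness and optimal value).** Except with probability $k^2\nu$, we have $|\langle V_j,V_{j'}\rangle|/d<\tau$ for all $j\ne j'$. The Gram matrix of the vectors $V_j/\sqrt d$ then has norm at most $2$, so $\sum_{j\ge1}\ell_j(x)^2\le2\|x\|_p^2$. Each $\ell_j$ appears in at most one term of $f_i$. Hence

$$0\le D_{f_i}(x'+x,x')\le\frac L4\sum_{j\ge1}\ell_j(x)^2\le\frac L2\|x\|_p^2.$$

Let $x^\circ=d^{-1/p}\operatorname{sign}(\sum_jV_j)\in K$, with $\operatorname{sign}(0)=0$. For $j\ge1$, the number $\ell_j(x^\circ)$ is an average of $d$ independent variables in $[-1,1]$ with mean $\mu$. Except with probability $k\nu$, all these averages are within $\tau$ of $\mu$. In that case $f_\star=f(x^\circ)=0$.

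**STEP 3 (Each round reveals one vector).** Consider a modified run in which, during phase $r$, the oracles omit all terms $\chi_j$ with $j>r$.

In this run, everything known before phase $r$ depends only on $V_1,\dots,V_{r-1}$ and the randomness of the method. During phase $r$:

- The owner of $\chi_r$ can additionally learn only $V_r$. Its omitted terms have $j\ge r+2$.
- The other client sees only terms with $j\le r-1$. Its omitted terms have $j\ge r+1$.

Thus each query is independent of $V_{j-1}$ and $V_j$ for every term $\chi_j$ omitted from its answer. Likewise, the output is independent of $V_k$.

By (15), except with probability $(2Nk^2+1)\nu$, all the corresponding values $|\ell_{j-1}|$ and $|\ell_j|$ at the queries are below $\tau$, and $|\ell_k(\hat x)|<\tau$. Every omitted term then vanishes in a neighborhood of its query. By induction over the queries, the modified and true runs coincide.

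**STEP 4 (The error).** The total failure probability is at most $5Nk^2\nu\le1/2$. Outside the failure events,

$$\sum_{j=1}^k\big(|\ell_{j-1}(\hat x)-\ell_j(\hat x)|-2\tau\big)_+\ge\mu-(2k+1)\tau\ge\frac\mu2.$$

The Cauchy–Schwarz inequality gives

$$f(\hat x)-f_\star\ge\frac L{16}\cdot\frac{\mu^2}{4k}\ge\frac L{128k^2}.$$

So, with probability at least $1/2$ over the vectors and the method, the instance satisfies Assumption 1 and this error bound holds. By averaging, some fixed choice of $V_1,\dots,V_k$ has the claimed property. ∎
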